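# Refereed Learning without Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In refereed learning, a verifier assesses models with the help of two competing provers, one of which is honest. A single query to the ground truth is often all the verifier needs. We ask how many random labeled examples it takes to replace that query.

We study the task of deciding, over a domain of size $N=2^d$, whether some model in a given class equals the ground truth or every model in it has loss at least $0.49$. We give a class for which one query and $O(d)$ bits of communication suffice, while a verifier with $s$ examples and $c$ bits of communication must satisfy
$$c\cdot\big(s+\min\{s,c\}^{3/2}\big)=\Omega(N).$$
Thus, with $\mathrm{poly}(d)$ communication, one query is worth $N/\mathrm{poly}(d)$ examples. The bound is unconditional and allows private coins, private channels, and any number of rounds. A protocol with $c=O(dN/s)$ shows that the tradeoff is tight up to a factor $O(d)$ whenever $c=o(N^{2/5})$.

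## 1 Introduction

Claims about machine learning models usually come from parties with far more data and computation than those who must rely on the claims. Canetti, Linder, and Wagaman [CLW] showed that competition between such parties can be put to use. In their model of *refereed learning*, a weak verifier talks to two powerful provers, at least one of which is honest. The provers narrow any disagreement down to a single point, and the verifier settles it with one query to the ground truth.

The location of that query is decided by the dispute. Many verifiers cannot make such a query. They hold a private test set, but they cannot run an experiment on demand. For these verifiers, [CLW, Section 5.1] shows that choosing between two models with additive error $\eta$ takes $\Omega(1/\eta)$ examples. That bound reflects the difficulty of seeing a rare event, and it is constant when $\eta$ is constant. It leaves open whether, at constant accuracy, a few examples can do the work of the query.

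There is reason to hope so. A hidden example already lets the verifier cross-examine a prover at a random point. Moreover, refereed games with private coins are very strong: with polynomial resources they capture exponential time [FK].

### 1.1 This work

We show that replacing the query can take exponentially many examples, even at constant accuracy. Over a wide range of communication budgets we determine the number up to a logarithmic factor.

**A motivating example.** One vendor says that a model architecture, suitably trained, explains a phenomenon perfectly. A competitor says that no setting of its parameters does much better than guessing. The first vendor could send its trained model, and a few test examples would settle the matter. But the model is huge. Can the verifier learn who is right from a short exchange?

#### 1.1.1 Defining the task

The ground truth is a function $f:\{0,1\}^d\to\{\pm1\}$, and loss is zero-one loss under the uniform distribution. In *class assessment*, the verifier is given a class $\mathcal H$ and a gap $\Delta$. It must decide whether $f\in\mathcal H$ or every model in $\mathcal H$ has loss at least $\Delta$.

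This is an instance of the general framework of [CLW, Section 2], with a score that indicates a wrong answer. Estimating the best loss in the class to within any multiplicative factor, or with additive error below $\Delta/2$, is at least as hard.

#### 1.1.2 Our results

**Theorem 1.1 (One query versus many examples).** *Fix $\Delta\in(0,1/2)$. For all large $d$, with $N=2^d$, there is a class $\mathcal H$ for which class assessment with gap $\Delta$ has the following properties.*

1. *It has an error-free protocol with one query and $O(d)$ bits of communication.*
2. *For $2/\Delta\le s\le N$, it has a protocol with $s$ examples and $O(dN/s)$ bits of communication.*
3. *Every protocol with $s\ge1$ examples and $c\ge1$ bits of communication satisfies $c\,(s+\min\{s,c\}^{3/2})=\Omega(N)$.*

When $c=o(N^{2/5})$, item 3 gives $s=\Omega(N/c)$, which matches item 2 up to a factor $O(d)$. When $s$ is constant, it gives $c=\Omega(N)$, which matches sending the entire truth table. For $c$ between $N^{2/5}$ and $N$, our bounds on $s$ are $\Omega((N/c)^{2/3})$ and $O(dN/c)$, and we do not close this gap.

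The lower bound is not specific to one class. It holds, with $K$ in place of $N$, for every class that supports a $K$-wise uniform distribution and does not fit random labels (Theorem 5.1).

#### 1.1.3 Our techniques

In the lower bound of [CLW], the cheating prover invents a different ground truth and then behaves honestly. Here any such invention is wrong on a constant fraction of the domain, so a few examples expose it. Our cheating prover must defend a nearby ground truth that does not exist.

**Shadow provers.** A prover's strategy is a nonnegative solution to a system of linear equations. We regard the honest strategy as a function of the ground truth, smooth it with noise of rate $\delta$, and keep its low-degree part. The result can be evaluated on ground truths for which the prover's claim is false. It still solves the equations exactly, and it is nonnegative up to an exponentially small error. It therefore rounds to a legal strategy, which we call a shadow prover. Shadow provers fool any verifier whose examples carry the same noise.

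**Invisible noise.** The real verifier has noiseless examples. Taking $\delta\ll1/s$ would keep the noise away from them, but would yield only $cs^{3/2}=\Omega(N)$. This says nothing beyond $s=N^{2/3}$. We prove instead that the noise changes the transcript distribution by only $O(c(\delta+s/K))$. So we may take $\delta\approx1/c$. Many examples are then corrupted, but the parties cannot locate any of them.

### 1.2 Related work

Refereed games and refereed delegation are studied in [FK, CRR], and the number of bits a judge must read in a debate is studied in [BIM+]. In these works the referee may read input bits of its choice. To our knowledge, the $\Omega(1/\eta)$ bound of [CLW] is the only earlier lower bound for refereed learning from examples.

With a single prover, Goldberg and Rothblum [GR], building on [RVW], give proofs of proximity for low-depth properties with about $\sqrt N$ examples and communication. Kalai and Rothblum [KR] prove a lower bound for single-prover proofs of proximity under a cryptographic assumption. Counting gives unconditional bounds for most properties (see, e.g., [Woo]), but it does not distinguish queries from examples. Single-prover verification of learning and of model statistics is studied in [GRSY, CMP].

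Our analytic tool, Lemma 3.2, comes from recent lower bounds for linear and semidefinite programs. Kothari and Lin [KL] showed that noisy nonnegative functions have smooth factorizations. Pelleriti and Pokutta [PP] built on their decomposition and correction method to obtain rank bounds from bounded independence, with the exponent $\delta^{3/2}K$ that appears here. We claim no novelty for Lemma 3.2, and include a proof of the scalar form we need.

Our contributions are the construction of cheating strategies from this tool and the invisible noise lemma that makes the tradeoff tight. The first combines pseudo-calibration [BHK+] with the sequence form of a game [KMS]. The second uses the information complexity methods of [BJKS, BBCR]. As in [BM], it needs a bound that is linear in the information.

### 1.3 Organization

Section 2 sets up the model, and Section 3 develops two tools. Section 4 gives the protocols and Section 5 the lower bound. Section 6 derives Theorem 1.1 and a further application.

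## 2 Framework for refereed learning without queries

We identify functions $\{0,1\}^d\to\{\pm1\}$ with strings in $\{\pm1\}^N$. Let $\mathcal L(f,\mathcal H)=\min_{h\in\mathcal H}\Pr_x[h(x)\ne f(x)]$, where $x$ is uniform. An *example* is a pair $(x,f(x))$ with $x$ uniform, drawn independently and shown only to the verifier.

**Definition 2.1 (Class assessment).** A protocol $[\mathcal P_0,\mathcal P_1,\mathcal V]$ *assesses $\mathcal H$ with gap $\Delta$* if the following holds whenever one prover follows the protocol, whatever the other does. With probability at least $2/3$, the verifier outputs $0$ if $f\in\mathcal H$ and outputs $1$ if $\mathcal L(f,\mathcal H)\ge\Delta$.

Both provers know $f$. All parties have private coins and unbounded computation.

**Communication.** An execution consists of $c$ steps. In each step the verifier adaptively picks a prover and either sends it a bit or requests a bit. A prover's *view* lists only the steps that involve it, so there are fewer than $4^{c+1}$ views. The *transcript* $\pi$ lists all steps and the output, so there are at most $2\cdot8^c$ transcripts. We write $\pi_b$ for the view of prover $b$ in $\pi$.

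The *weight* $w(v)$ of a view $v$ is the probability that a prover gives the replies in $v$ when the verifier treats it as in $v$. Write $v\mathsf s_z$ and $v\mathsf r_z$ for $v$ extended by a sent bit $z$ and by a reply $z$. Then
$$w(\emptyset)=1,\qquad w(v\mathsf s_0)=w(v\mathsf s_1)=w(v),\qquad w(v\mathsf r_0)+w(v\mathsf r_1)=w(v).\tag{1}$$
Conversely, every nonnegative solution of (1) is a strategy: reply $z$ with probability $w(v\mathsf r_z)/w(v)$.

If the verifier's $s$ examples are labeled by a string $g$, then
$$\Pr[\pi]=V_\pi(g)\,w_0(\pi_0)\,w_1(\pi_1).\tag{2}$$
Here $V_\pi(g)\in[0,1]$ is the probability that the verifier acts as in $\pi$ when given the replies in $\pi$. It is an average of functions of at most $s$ coordinates of $g$, so it is a polynomial of degree at most $s$.

**Functions on the cube.** Let $\chi_U(x)=\prod_{i\in U}x_i$. Norms $\|\cdot\|_q$ and inner products refer to the uniform distribution on $\{\pm1\}^N$. We write $A^{\le k}$ and $A^{>k}$ for the parts of $A$ of degree at most $k$ and above $k$, and $A_-=\max\{-A,0\}$.

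A *$\delta$-noisy copy* of a string flips each coordinate independently with probability $\delta$. The operator $T_\rho$ multiplies $\chi_U$ by $\rho^{|U|}$. For $\rho=1-2\delta$, it averages over a $\delta$-noisy copy.

For $K\le N$, a distribution is *$K$-wise uniform* if every $K$ coordinates are jointly uniform. Under such a distribution, polynomials of degree at most $K$ have the same mean as under the uniform distribution. A noisy copy of a $K$-wise uniform string is $K$-wise uniform.

**Information.** Logarithms are natural. The Hellinger distance $\mathsf h(P,Q)=\big(\sum(\sqrt P-\sqrt Q)^2\big)^{1/2}$ satisfies $\mathsf h^2(P,Q)\le \mathrm{KL}(P\|Q)$. Let $P_y$ be the law of a random variable $\Pi$ given $Y=y$. If $y$ and $y'$ each have probability at least $m$, then
$$I(Y;\Pi)\ge \tfrac m2\,\mathsf h^2(P_y,P_{y'}).\tag{3}$$
Indeed, $I(Y;\Pi)=\mathbb E\,\mathrm{KL}(P_Y\|P)$ for the law $P$ of $\Pi$, and the triangle inequality for $\mathsf h$ applies.

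## 3 Tools for the lower bound

### 3.1 Invisible noise

Our first tool shows that a short protocol cannot tell whether the examples are noisy, even if the provers know exactly where the noise is.

**Lemma 3.1 (Invisible noise).** *There is an absolute constant $C\ge1$ such that the following holds. Let $f$ be $K$-wise uniform, and let $t$ be a $\delta$-noisy copy of $f$, where $0<\delta\le1/4$. Let the provers' strategies be arbitrary functions of $(f,t)$. Suppose the verifier uses $1\le s\le K/8$ examples and $c\ge1$ bits. Then labeling the examples by $t$ instead of $f$ changes the transcript distribution by at most*
$$\min\{\,s\delta,\ Cc\,(\delta+s/K)\,\}$$
*in total variation distance.*

The proof moves the labels continuously from $f$ to $t$ and charges each coordinate's effect to the information revealed about it. A coordinate matters only if it is both noisy and sampled, whereas the protocol pays for information about these two events separately.

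*Proof.* The bound $s\delta$ is a union bound. For the other bound, we first make the coordinates independent.

Put $\sigma=4s/K\le1/2$. Choose a uniformly random set $Q$ of $K$ domain points, and put each in a set $X$ independently with probability $\sigma$. Give the verifier the points of $X$ with their labels. If $|X|<s$, it aborts. By Chebyshev's inequality, this has probability at most $4/9$.

Otherwise, the verifier draws the pattern of repetitions among $s$ independent uniform points, and fills that pattern with distinct random elements of $X$. The law of $X$ is permutation invariant and independent of $(f,t)$, so this produces $s$ correctly distributed examples. The modification therefore shrinks the distance in question by a factor of at most $2$. By convexity, it suffices to bound the new distance for each fixed $Q$.

Index $Q$ by $1,\dots,K$. The pairs $Z_i=(f_i,t_i)$ are independent. For $\theta\in[0,1]$, let the verifier's observation $Y_i$ be
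$$\bot\text{ with probability }1-\sigma,\qquad f_i\text{ with probability }\sigma(1-\theta),\qquad t_i\text{ with probability }\sigma\theta,$$
independently over $i$. We must compare $\theta=0$ with $\theta=1$.

Let $\Pi$ be the transcript, with aborting as one extra value. Its entropy $H(\Pi)$ is $O(c)$. Given $(Z,Y)$, the probability of each transcript is a function of $Z$ times a function of $Y$. The first factor averages the product of the provers' weights over the coordinates outside $Q$.

Fix $\theta$, and define
$$R_i=(Z_{<i},Y_{>i}),\qquad \Pi_i=(\Pi,R_i),\qquad I_i=I(Z_i;\Pi_i\mid Y_i)+I(Y_i;\Pi_i\mid Z_i).$$
Since the pairs $(Z_i,Y_i)$ are independent,
$$I(Z_i;\Pi_i\mid Y_i)=I(Z_i;\Pi\mid Z_{<i},Y_{\ge i})\le I(Z_i;\Pi\mid Z_{<i},Y).$$
Likewise $I(Y_i;\Pi_i\mid Z_i)\le I(Y_i;\Pi\mid Y_{>i},Z)$. The chain rule gives
$$\sum_i I_i\le 2H(\Pi)=O(c).\tag{4}$$

Now fix $i$. Let $P_{z,y}$ be the law of $\Pi_i$ when $(Z_i,Y_i)$ is set to $(z,y)$. This is defined even for pairs of probability zero. Given $R_i$, the remaining variables $Z_{>i}$ and $Y_{<i}$ are independent. Hence $P_{z,y}=p_zq_y$ pointwise, for nonnegative functions $p_z$ and $q_y$.

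Let $h^2=8I_i(1/\delta+1/\sigma)$. We apply (3) twice.

- The event $Y_i=\bot$ has probability at least $1/2$. Given it, each value of $Z_i$ has probability at least $\delta/2$. So $\mathsf h(P_{z,\bot},P_{z',\bot})\le h$ for all $z,z'$.
- For $y\in\{\pm1\}$, the event $Z_i=(y,y)$ has probability at least $1/4$. Given it, $Y_i$ equals each of $y$ and $\bot$ with probability at least $\sigma$. So $\mathsf h(P_{yy,y},P_{yy,\bot})\le h$.

The product form gives $P_{z,y}P_{yy,\bot}=P_{z,\bot}P_{yy,y}$ pointwise. Therefore
$$\mathsf h(P_{z,y},P_{yy,\bot})=\mathsf h(P_{z,\bot},P_{yy,y})\le2h.$$
It follows that any two of the distributions $P_{z,y}$ are within Hellinger distance $5h$.

The values $Z_i=(+,-)$ and $Z_i=(-,+)$ each have probability $\delta/2$. So coordinate $i$ contributes to the $\theta$-derivative of the law of $\Pi$ the $\Pi$-marginal of
$$\frac{\sigma\delta}2\big(P_{+-,-}-P_{+-,+}+P_{-+,+}-P_{-+,-}\big)=-\frac{\sigma\delta}2(p-p')(q-q'),$$
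where $p=p_{+-}$, $p'=p_{-+}$, $q=q_+$, and $q'=q_-$. Write
$$(p-p')(q-q')=\big[(\sqrt p-\sqrt{p'})(\sqrt q+\sqrt{q'})\big]\cdot\big[(\sqrt p+\sqrt{p'})(\sqrt q-\sqrt{q'})\big].$$
Each bracket is a sum of two differences of the form $\sqrt{P_{z,y}}-\sqrt{P_{z',y'}}$, so it has $\ell_2$ norm at most $10h$. By Cauchy–Schwarz, the contribution of coordinate $i$ has $\ell_1$ norm at most
$$50\sigma\delta h^2=400(\sigma+\delta)I_i.$$
Sum over $i$ using (4), and integrate over $\theta$. ∎

### 3.2 Nonnegative approximation

Our second tool approximates a noisy nonnegative function by a polynomial that is nonnegative at *every* point of the cube. This allows positivity to be carried over to a distribution with tiny support.

**Lemma 3.2 (Nonnegative approximation; cf. [KL, PP]).** *There is an absolute constant $\gamma>0$ such that the following holds. For every $a:\{\pm1\}^N\to[0,1]$, $\delta\in(0,1/4]$, and $D\ge1$, there is a polynomial $u\ge0$ of degree at most $D$ with*
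$$\|T_{1-2\delta}a-u\|_2\le5e^{-\gamma\delta^{3/2}D}.$$

We will write the noisy function as the squared length of a vector-valued function, and then repeatedly remove the rough part of that vector and restore its length. Each repetition squares the error.

We use the decomposition of [KL]. Extend $G:\{\pm1\}^N\to\mathbb R^m$ multilinearly, and write $|G|$ for its pointwise Euclidean length. For $\tau\in(0,1)$, let $\mathsf N_\tau=T_{\sqrt{1-\tau}}$ and
$$\Lambda_\tau G(x)=\Big(\tau^{|\alpha|/2}(\partial_\alpha G)(\sqrt{1-\tau}\,x)\Big)_{\alpha\subseteq[N]}.$$
The operators $\Lambda_\tau^{\le L}$ and $\Lambda_\tau^{>L}$ keep the entries with $|\alpha|\le L$ and $|\alpha|>L$.

Under $\mathsf N_\tau$, the coordinates are independent with mean $\sqrt{1-\tau}\,x_i$ and variance $\tau$. Expanding $G$ around the mean gives the pointwise identity
$$|\Lambda_\tau G|^2=\mathsf N_\tau|G|^2.\tag{5}$$

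We need three claims.

**Claim 3.3.** *Let $e^{-k}\le a\le1$, $0<\delta\le1/2$, and $F=T_{1-2\delta}a$. Then $\sum_i(\partial_i\sqrt F)^2\le\frac{k}{4\delta}F$ pointwise.*

*Proof.* Fix $x$. Reweight the law of the noise pattern by the value of $a$ at the noisy copy of $x$. The new law has density at most $e^k$ with respect to the old one. Let $\nu_i$ be its probability of flipping coordinate $i$. Since the old law is a product, $\sum_i\mathrm{KL}(\nu_i\|\delta)\le k$, where the divergences are between Bernoulli laws.

Let $x^i$ be $x$ with coordinate $i$ flipped. Then
$$r_i:=\frac{F(x^i)}{F(x)}=(1-\delta)\frac{\nu_i}{\delta}+\delta\,\frac{1-\nu_i}{1-\delta}.$$
By convexity of $r\mapsto(\sqrt r-1)^2$,
$$(\sqrt{r_i}-1)^2\le\frac1\delta\Big[(\sqrt{\nu_i}-\sqrt\delta)^2+(\sqrt{1-\nu_i}-\sqrt{1-\delta})^2\Big]\le\frac{\mathrm{KL}(\nu_i\|\delta)}\delta.$$
Finally, $(\partial_i\sqrt F)^2(x)=F(x)(\sqrt{r_i}-1)^2/4$. ∎

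**Claim 3.4.** *If $0<\tau\le\tau'<1$ and $0<\lambda\le\lambda_1\le\lambda_2\le2\lambda$, then pointwise*
$$\big|\Lambda_{\tau'}^{>\lambda_2\tau'}\Lambda_\tau^{\le\lambda_1\tau}G\big|^2\le e^{-\tau(\lambda_2-\lambda_1)^2/(12\lambda)}\ \mathsf N_{\tau'}\mathsf N_\tau|G|^2 .$$

*Proof.* The $(\alpha,\beta)$ entry of $\Lambda_{\tau'}\Lambda_\tau G(x)$ vanishes unless $\alpha$ and $\beta$ are disjoint. In that case its squared length is
$$\tau^{|\alpha|}\big((1-\tau)\tau'\big)^{|\beta|}\,\Big|(\partial_{\alpha\cup\beta}G)\big(\sqrt{(1-\tau)(1-\tau')}\,x\big)\Big|^2 .$$
Put $\xi=(\lambda_2-\lambda_1)/(6\lambda)$, $A=1-\xi$, and $B=1+\xi\tau/\tau'$. The indicator that the entry is kept is at most $A^{|\alpha|-\lambda_1\tau}B^{|\beta|-\lambda_2\tau'}$.

Sum over the ways to split each set $\alpha\cup\beta$, using the binomial theorem and
$$A\tau+B(1-\tau)\tau'\le\tau+(1-\tau)\tau'.$$
This bounds the left side of the claim by $A^{-\lambda_1\tau}B^{-\lambda_2\tau'}|\Lambda_{\tau'}\Lambda_\tau G|^2$. The logarithm of the prefactor is at most
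$$\tau\big(\lambda_1(\xi+\xi^2)-\lambda_2(\xi-\xi^2/2)\big)\le\tau\big(3\lambda\xi^2-(\lambda_2-\lambda_1)\xi\big)=-\frac{\tau(\lambda_2-\lambda_1)^2}{12\lambda}.$$
Now apply (5) twice. ∎

The next claim uses Weissler's two-point inequality [Wei] and the conformal mapping argument of Eskenazis and Ivanisvili [EI].

**Claim 3.5.** *For every $G:\{\pm1\}^N\to\mathbb R^m$, $r\in(0,1)$, and integer $n\ge1$, there is a polynomial $\Phi$ of degree less than $n$ with*
$$\|T_rG-\Phi\|_4\le e^{-n((1-r)/2)^{3/2}}\|G\|_4.$$

*Proof.* Let $\Omega=\{z\in\mathbb C:|1-z^2|<2(1-|z|^2)\}$. For complex $A,B$ and a uniform sign $x$,
$$\mathbb E|A+Bx|^4=|A|^4+|B|^4+4|AB|^2+2\operatorname{Re}\big[(\bar AB)^2\big].$$
For $z\in\Omega$, replacing $B$ by $zB$ does not increase this quantity. Applying this to each coordinate in turn shows that $T_z$ is a contraction on $L^4$. The same holds for vector-valued functions, because $|v|^4=\frac12\mathbb E|\langle v,g\rangle|^4$ for a standard complex Gaussian vector $g$.

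The map $\zeta=(1-z)/(1+z)$ sends $\Omega$ onto the sector $|\arg\zeta|<\pi/3$. Thus
$$\varphi(z)=\frac{1-\zeta^{3/2}}{1+\zeta^{3/2}}$$
maps $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$.

Consider the class of $T_zG$ in the quotient of $L^4$ by the polynomials of degree less than $n$. It is holomorphic in $z$, has norm at most $\|G\|_4$ on $\Omega$, and vanishes to order at least $n$ at $0$. By the Schwarz lemma, its norm at $z=r$ is at most $\varphi(r)^n\|G\|_4$. Also $\varphi(r)\le1-((1-r)/2)^{3/2}$. Take $\Phi$ to be the real part of a closest polynomial. ∎

*Proof of Lemma 3.2.* Let $k=2^J$ for an integer $J\ge0$. We construct $u$ with error $5e^{-k}$ and degree at most $C_0k\delta^{-3/2}$, for an absolute constant $C_0$. The lemma follows with $\gamma=1/(2C_0)$ by taking the largest $k$ for which this degree is at most $D$, or $u=0$ if there is none.

Replace $a$ by $\max\{a,e^{-k}\}$, at a cost of $e^{-k}$. For $0\le j\le J$, set
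$$\omega_j=\tfrac15\,2^{(j-J)/3},\qquad\tau_j=\delta\omega_j,\qquad\lambda=\frac{7500k}\delta,\qquad\lambda_j=\lambda\Big(1+\sum_{i<j}\omega_i\Big).$$
Since $\sum_j\omega_j<1$, we have $\lambda_j\le2\lambda$ and $\prod_j\sqrt{1-\tau_j}\ge1-\delta$. Hence there is $\delta_0\in[\delta/2,\delta]$ such that the functions
$$F_0=T_{1-2\delta_0}a,\qquad F_{j+1}=\mathsf N_{\tau_j}F_j$$
end with $F_{J+1}=T_{1-2\delta}a$.

Let $\epsilon_j=\frac14e^{-2^j}$. We construct vector-valued functions $G_0,\dots,G_J$ such that, pointwise,
$$|G_j|^2=F_j,\qquad\big|\Lambda_{\tau_j}^{>\lambda_j\tau_j}G_j\big|^2\le\epsilon_jF_{j+1}.\tag{6}$$

Start with $G_0=\sqrt{F_0}$. By (5), applied to each $\partial_iG_0$, and Claim 3.3,
$$\sum_\alpha|\alpha|\,|(\Lambda_{\tau_0}G_0)_\alpha|^2=\tau_0\,\mathsf N_{\tau_0}\sum_i(\partial_iG_0)^2\le\frac{\tau_0k}{2\delta}F_1.$$
Markov's inequality gives (6) for $j=0$.

Given $G_j$, let $\Psi_j=\Lambda_{\tau_j}^{\le\lambda_j\tau_j}G_j$. By (5) and (6),
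$$(1-\epsilon_j)F_{j+1}\le|\Psi_j|^2\le F_{j+1}.$$
For $j<J$, set $G_{j+1}=\sqrt{F_{j+1}}\,\Psi_j/|\Psi_j|$. Then $|G_{j+1}-\Psi_j|^2\le\epsilon_j^2F_{j+1}$.

Apply $\Lambda_{\tau_{j+1}}^{>\lambda_{j+1}\tau_{j+1}}$ separately to $G_{j+1}-\Psi_j$ and to $\Psi_j$. By (5), the first result has squared length at most $\epsilon_j^2F_{j+2}$. By Claim 3.4, the second has squared length at most
$$e^{-\delta\lambda\omega_j^3/12}F_{j+2}=e^{-5\cdot2^j}F_{j+2}\le\epsilon_j^2F_{j+2}.$$
Since $(2\epsilon_j)^2=\epsilon_{j+1}$, this proves (6) for $j+1$.

Let $\Psi=\Psi_J$. Then $|\Psi|\le1$, and $|\Psi|^2$ is within $e^{-k}$ of $T_{1-2\delta}a$ everywhere. Its entries have $|\alpha|\le\lambda_J\tau\le3000k$, where $\tau=\tau_J=\delta/5$. They can be written as
$$\Psi_\alpha=T_r\big[2^{|\alpha|/2}(\Lambda_{\tau/2}G_J)_\alpha\big],\qquad r=\sqrt{\frac{1-\tau}{1-\tau/2}}\le1-\frac\delta{20}.$$
So $\Psi=T_r\Psi'$ with $|\Psi'|\le2^{1500k}$. Claim 3.5 gives a polynomial $\Phi$ of degree $O(k\delta^{-3/2})$ with $\|\Psi-\Phi\|_4\le e^{-k}$.

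Take $u=|\Phi|^2$. Then
$$\big\|u-|\Psi|^2\big\|_2\le\|\Phi-\Psi\|_4\,\|\Phi+\Psi\|_4\le3e^{-k}.$$
The three errors add up to $5e^{-k}$. ∎

## 4 Protocols for parity-check classes

Let $\mathcal C\subseteq\mathbb F_2^N$ be a linear code, whose words we view as subsets of the domain. Its *parity-check class* is
$$\mathcal H_{\mathcal C}=\{h:\chi_U(h)=1\text{ for all }U\in\mathcal C\}.$$

**Theorem 4.1 (Protocols).** *Let $\Delta\in(0,1/2)$. The class $\mathcal H_{\mathcal C}$ can be assessed with gap $\Delta$, without error, using one query and $O(d)$ bits. For $2/\Delta\le s\le N$, it can be assessed using $s$ examples and $O(dN/s)$ bits.*

Both protocols use the bisection of [KW], which also underlies the certifiable sum protocol of [CLW]. With examples, the verifier collects disputed points until an example is likely to land on one.

*Proof.* Each prover first announces the answer. If they agree, the verifier outputs it. Otherwise, call the prover who announced $0$ the *advocate* and the other the *critic*. To *rule for* a prover is to stop and output its answer.

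For a set $R$ of fewer than $\Delta N$ points, let $\mathcal C_R=\{U\in\mathcal C:U\cap R=\emptyset\}$, and fix a basis of this space.

> **Protocol 1 (Finding a disputed point outside $R$).**
>
> 1. The critic names a basis element $U$ with $\chi_U(f)=-1$, and $\mathcal V$ forwards the name. If the name is invalid, $\mathcal V$ rules for the advocate. Set $B=\{0,1\}^d$. The critic's claim for $\chi_{U\cap B}(f)$ is $-1$, and the advocate's is $+1$.
> 2. Repeat $d$ times. Split $B$ into halves $B_0,B_1$ by the next coordinate. Each prover states $\chi_{U\cap B_0}(f)$, which also determines its claim for $B_1$. The claims differ on exactly one half. The verifier announces that half, and it becomes the new $B$.
> 3. Now $B=\{x\}$. If $x\notin U$, then $\mathcal V$ rules for the prover who claims $+1$. Otherwise $x\notin R$, and the provers have made opposite claims about $f(x)$.

An honest critic can always carry out step 1. Indeed, in additive notation $\mathcal C_R^\perp=\mathcal C^\perp+\mathbb F_2^R$. So a function that passes all checks in $\mathcal C_R$ differs from some member of $\mathcal H_{\mathcal C}$ in at most $|R|<\Delta N$ points.

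Every claim of an honest prover is true, so any ruling is correct. The protocol uses $O(d)$ bits.

With one query, run Protocol 1 with $R=\emptyset$ and query $x$.

With examples, run it $m=\lceil2N/s\rceil$ times, adding each disputed point to $R$. This is allowed because $m-1<2N/s\le\Delta N$. Some example lands on a disputed point, and so identifies the honest prover, except with probability $(1-m/N)^s\le e^{-2}$. ∎

## 5 Lower bounds for verifiers without queries

**Theorem 5.1 (Examples versus communication).** *Suppose that $\mathcal H$ supports a $K$-wise uniform distribution, and that a uniformly random $f$ has $\mathcal L(f,\mathcal H)\ge\Delta>0$ with probability at least $0.99$. Then every protocol that assesses $\mathcal H$ with gap $\Delta$ using $s\ge1$ examples and $c\ge1$ bits satisfies*
$$c\,\big(s+\min\{s,c\}^{3/2}\big)=\Omega(K),$$
*with an absolute implied constant.*

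Throughout this section, $\mu_0$ is the $K$-wise uniform distribution on $\mathcal H$, and $\mu_1$ is the uniform distribution on $\{\pm1\}^N$. We write $\mathcal P_b(f)$ for the honest strategy of prover $b$, extended arbitrarily to functions $f$ outside the promise.

### 5.1 Shadow provers

We first fool a verifier whose examples are noisy.

**Lemma 5.2 (Shadow provers).** *Let $0<\delta\le1/4$, $1\le s\le K/4$, and $c\ge1$. There are strategies $\mathcal P_0^*(t)$ and $\mathcal P_1^*(t)$, depending on a string $t$, with the following property. In experiment $b$, draw $f\sim\mu_b$ and a $\delta$-noisy copy $t$. Run the protocol with provers $\mathcal P_b(f)$ and $\mathcal P_{1-b}^*(t)$, and label the examples by $t$. Then the transcript distributions in experiments $0$ and $1$ are within total variation distance*
$$2^{O(c)}e^{-\Omega(\delta^{3/2}K)}.$$

We will show that, in both experiments, the probability of a transcript is close to one expression that treats the two provers symmetrically.

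*Proof.* Let $D=\lfloor K/2\rfloor$, $\rho=1-2\delta$, and $\varepsilon=5e^{-\gamma\delta^{3/2}D}$. Let $\nu_b$ be the law of $t$ in experiment $b$. Thus $\nu_0$ is $K$-wise uniform and $\nu_1$ is uniform.

For a function $a:\{\pm1\}^N\to[0,1]$, define its *shadow*
$$\mathsf S_ba=T_\rho\tilde a,\qquad\text{where}\quad\tilde a=\sum_{|U|\le D}\mathbb E_{\mu_b}[a\chi_U]\,\chi_U .$$
The map $\mathsf S_b$ is linear, and $\mathsf S_b1=1$. The characters of degree at most $D$ are orthonormal under $\mu_b$, so Bessel's inequality gives $\|\tilde a\|_2\le1$. Hence
$$\|\mathsf S_ba\|_2\le1,\qquad\|(\mathsf S_ba)^{>k}\|_2\le\rho^{k+1}.\tag{7}$$
Checking on characters shows that, for every polynomial $P$ of degree at most $D$,
$$\mathbb E[a(f)P(t)]=\langle\mathsf S_ba,P\rangle\quad\text{in experiment }b.\tag{8}$$

**Shadows are almost nonnegative in the other experiment.** We claim that
$$\mathbb E_{\nu_{1-b}}\big[(\mathsf S_ba)_-\big]\le\varepsilon.\tag{9}$$

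For $b=1$, we have $\mathsf S_1a=(T_\rho a)^{\le D}$. The polynomial $u\ge0$ of Lemma 3.2 therefore satisfies $\|\mathsf S_1a-u\|_2\le\varepsilon$. The square of this difference has degree at most $K$, so it has the same mean under $\nu_0$. This gives (9).

For $b=0$, let $\iota$ be the indicator of $\{\mathsf S_0a<0\}$, and let $u\ge0$ approximate $T_\rho\iota$ as in Lemma 3.2. Then
$$\mathbb E_{\nu_1}\big[(\mathsf S_0a)_-\big]=-\langle\tilde a,T_\rho\iota\rangle\le-\langle\tilde a,u\rangle+\varepsilon=-\mathbb E_{\mu_0}[au]+\varepsilon\le\varepsilon .$$

**Shadows round to strategies.** Let $w_{b,v}(f)$ be the weight of view $v$ under $\mathcal P_b(f)$, and put $A_{b,v}=\mathsf S_bw_{b,v}$. Fix $b$ and $t$, and abbreviate $A(v)=A_{b,v}(t)$. Since $\mathsf S_b$ is linear and fixes $1$, the numbers $A(v)$ satisfy (1).

Define a nonnegative solution $w^*$ of (1) from the root down. Let $w^*(v\mathsf r_0)$ be the point of $[0,w^*(v)]$ closest to $A(v\mathsf r_0)$, and let (1) determine all other values. This is the strategy $\mathcal P_b^*(t)$.

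Let $M=\max_vA(v)_-$ and $e(v)=|w^*(v)-A(v)|$. A sent bit leaves the error unchanged. At a reply there are three cases.

- If $0\le A(v\mathsf r_0)\le w^*(v)$, the errors at $v\mathsf r_0$ and $v\mathsf r_1$ are $0$ and $e(v)$.
- If $A(v\mathsf r_0)<0$, they are at most $M$ and $e(v)+M$.
- If $A(v\mathsf r_0)>w^*(v)$, then $w^*(v\mathsf r_1)=0$ and $-M\le A(v\mathsf r_1)\le e(v)$. The error at $v\mathsf r_0$ is $A(v)-w^*(v)-A(v\mathsf r_1)\le e(v)+M$.

Hence $e(v)\le cM$ for every $v$. Summing (9) over all views to bound the mean of $M$, we obtain
$$\mathbb E_{t\sim\nu_{1-b}}[e(v)]\le c\,4^{c+1}\varepsilon.\tag{10}$$

**The two experiments agree.** Fix a transcript $\pi$, and write $A_b=A_{b,\pi_b}$. By (2) and (10), the probability of $\pi$ in experiment $b$ is within $c\,4^{c+1}\varepsilon$ of
$$\mathbb E\big[w_{b,\pi_b}(f)\,V_\pi(t)\,A_{1-b}(t)\big].$$

Let $k=D-s$, so that $k+1\ge K/4$. The polynomial $A_{1-b}^{>k}$ has degree at most $D$, so its second moment under $\nu_b$ equals its uniform second moment. By (7), replacing $A_{1-b}$ with $A_{1-b}^{\le k}$ changes the expectation by at most $\rho^{k+1}$.

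Now $V_\pi A_{1-b}^{\le k}$ has degree at most $D$. By (8), the expectation becomes $\langle A_b,V_\pi A_{1-b}^{\le k}\rangle$. By (7) and $0\le V_\pi\le1$, this is within $\rho^{k+1}$ of
$$\langle A_0A_1,V_\pi\rangle,$$
which does not depend on $b$.

There are at most $2\cdot8^c$ transcripts. The total variation distance is therefore at most
$$2\cdot8^c\big(c\,4^{c+1}\varepsilon+2e^{-\delta K/2}\big),$$
which has the stated form. ∎

### 5.2 The tradeoff

*Proof of Theorem 5.1.* Let $C$ be the constant of Lemma 3.1, and put $\kappa=1/(40C)$. If $cs>\kappa K$, we are done. Otherwise $s\le K/8$, and we set
$$\delta=\frac{\kappa}{\min\{s,c\}}.$$

For $b\in\{0,1\}$, consider the following real execution. The ground truth is $f\sim\mu_b$, and prover $b$ is honest. The other prover privately draws a $\delta$-noisy copy $t$ of $f$ and plays $\mathcal P_{1-b}^*(t)$.

The verifier outputs $0$ with probability at least $2/3$ when $b=0$, and with probability at most $1/3+0.01$ when $b=1$. So the two transcript distributions are at distance more than $0.3$.

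Real execution $b$ differs from experiment $b$ of Lemma 5.2 only in that its examples are labeled by $f$. By Lemma 3.1, the distance between the two is at most $s\delta=\kappa$ if $s\le c$. If $s>c$, it is at most $Cc(\delta+s/K)\le2C\kappa$. In either case it is at most $0.05$.

The two experiments of Lemma 5.2 are therefore at distance at least $0.2$. This forces $\delta^{3/2}K=O(c)$, that is, $c\min\{s,c\}^{3/2}=\Omega(K)$. ∎

## 6 Applications

### 6.1 One query versus many examples

*Proof of Theorem 1.1.* Let $H_2$ be the binary entropy function, and fix $R\in(H_2(\Delta),1)$. By the Gilbert–Varshamov bound, for large $N$ there is a linear code $\mathcal C\subseteq\mathbb F_2^N$ with dimension at least $RN$ and minimum distance greater than some $K=\Omega(N)$. Take $\mathcal H=\mathcal H_{\mathcal C}$. Items 1 and 2 follow from Theorem 4.1.

Under the uniform distribution on $\mathcal H$, the mean of $\chi_U$ is zero unless $U\in\mathcal C$. This distribution is therefore $K$-wise uniform. A uniformly random $f$ has $\mathcal L(f,\mathcal H)<\Delta$ with probability at most
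$$2^{(1-R)N}\cdot2^{H_2(\Delta)N}\cdot2^{-N}=2^{-\Omega(N)}.$$
Theorem 5.1 now gives item 3. ∎

Any explicit asymptotically good linear code gives an explicit class in the same way, for some constant $\Delta>0$.

### 6.2 Sending the model can be nearly optimal

Theorem 5.1 depends on $K$ and not on the size of the domain, so it also applies to models much smaller than a truth table. This answers the question in our motivating example: for some classes, a verifier with a few examples can do little better than to ask for the whole model.

**Proposition 6.1.** *Let $1\le K\le N/(100d)$. Let $\mathcal H$ consist of the functions $x\mapsto(-1)^{\mathrm{Tr}\,P(x)}$, where $P$ is a polynomial of degree less than $K$ over $\mathbb F_{2^d}$. Then $\mathcal H$ can be assessed with gap $0.4$ using three examples and $Kd+2$ bits. Every protocol with $O(1)$ examples needs $\Omega(K)$ bits.*

*Proof.* The provers announce their answers. If they differ, the advocate sends $P$, and the verifier tests it on three examples. A model with loss at least $0.4$ passes with probability at most $0.6^3<1/3$.

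For the lower bound, interpolation shows that a uniformly random $P$ gives a $K$-wise uniform function. The class has at most $2^{N/100}$ members, and the hypothesis on $K$ forces $N\ge1024$. By Hoeffding's inequality, a uniformly random $f$ has $\mathcal L(f,\mathcal H)<0.4$ with probability at most $2^{N/100}e^{-N/50}<0.01$. Theorem 5.1 applies. ∎
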